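# Revealing Only the Equilibrium in Large Aggregate Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $N$ networked players with $d$-dimensional actions can compute the equilibrium of an aggregate game while a fixed honest-but-curious coalition of $t$ players learns nothing except the equilibrium aggregate. For well-conditioned games, whose reply maps satisfy monotonicity and Lipschitz conditions, we give an algorithm that uses polylogarithmically many reply evaluations per player. It leaks $\tilde O(\sqrt{td/N})$ in total variation, provided that the other players remain connected. When $t$ and $d$ are at least polylogarithmic in $N$, this is optimal up to logarithmic factors among algorithms that access costs through polynomially many evaluations, even with a trusted mediator. For every $t$, the threshold for small leakage in this model is $N\approx td$, up to logarithmic factors.

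## 1. Introduction

In an aggregate game, such as a Cournot market, the players interact only through their total or average action. A firm that takes part in computing the equilibrium has to learn the equilibrium price. It has no need to learn anything else about its rivals. Distributed algorithms nevertheless show it a whole sequence of tentative prices, and that sequence depends on the rivals' costs.

Gade, Winnicki and Bose (2019) showed that a standard algorithm exposes these costs. They added locally balanced perturbations so that an adversary's observations are consistent with every permutation of the costs among the honest players. They left open a graded notion of privacy and the slowdown that privacy causes. Their guarantee also does not protect the collection of costs, which is the entire secret when the rivals are alike.

We study the strongest natural requirement, that a coalition should learn only the equilibrium aggregate. Hiding messages does not achieve it. Each player must evaluate her own cost somewhere, and the points at which she is asked to do so carry information about the others.

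### 1.1 Our Contributions

We determine, up to logarithmic factors, how well efficient algorithms can meet this requirement.

Theorem 1 gives an algorithm for games that satisfy condition (1) below. For a fixed condition number, its leakage is $\tilde O(\sqrt{td/N})$ against any fixed coalition of at most $t$ players whose removal leaves the network connected. Most players see only independent Gaussian points centered at the equilibrium. These points are generated, before the equilibrium is known, by secretly consulting a sample of players of random size. Under a smoothness condition at the equilibrium, the algorithm converges exactly and linearly, with the same order of leakage over the infinite horizon.

Theorem 2 gives the converse, already for Cournot games. Suppose that each player accesses her cost through at most $K$ evaluations, that $d$ exceeds a constant multiple of $\log(NK)$, and that $t$ is at least polylogarithmic in $N$. Then, up to a power of $\log(N/t)$, the leakage is at least of order
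$$\min\Big\{1,\sqrt{\frac{td}{N\log(NK)}}\Big\}.$$
For smaller $t$ we locate the threshold $N\approx td$, but we do not determine the optimal leakage above it.

## 2. Equilibrium Computation and What the Iterates Reveal

Norms are Euclidean, and $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 The Game Model

Players $1,\dots,N$ are the nodes of a connected undirected graph $\mathfrak G$. Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i\subseteq[-1,1]^d$. She pays $f_i(x_i,s)$, where $s=\frac1N\sum_jx_j$. The cost is differentiable, and it is convex in her own action when the other actions are fixed.

Her *reply* $R_i(s)$ is the point $x\in\mathcal X_i$, assumed unique, that satisfies her first-order condition at aggregate $s$:
$$\big(\nabla_xf_i(x,s)+\tfrac1N\nabla_sf_i(x,s)\big)^\top(x'-x)\ge0\quad\text{for all }x'\in\mathcal X_i .$$
Put $G_i(s)=s-R_i(s)$ and $G=\frac1N\sum_iG_i$. We assume that there are public constants $\mu,L>0$ such that, for all $i$ and all $s,s'\in\mathbb R^d$,
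$$\langle G_i(s)-G_i(s'),s-s'\rangle\ge\mu\|s-s'\|^2,\qquad \|G_i(s)-G_i(s')\|\le L\|s-s'\|. \tag{1}$$
Write $\kappa=L/\mu$.

Our main example is a Cournot market with $d$ goods and linear demand. After centering quantities and absorbing linear terms into the production cost $c_i$, we have $\mathcal X_i=[-1,1]^d$ and $f_i=c_i(x_i)+x_i^\top s$. Then $R_i(s)$ minimizes $g_i(x)+s^\top x$ over $\mathcal X_i$, where $g_i(x)=c_i(x)+\|x\|^2/(2N)$. Call the market *regular* if every $g_i$ is $\frac12$-strongly convex with a $2$-Lipschitz gradient. In that case $-R_i$ is monotone and $2$-Lipschitz, so (1) holds with $\mu=1$ and $L=3$.

### 2.2 Equilibrium and Algorithms

A profile is a Nash equilibrium exactly when $x_i=R_i(s^*)$ for all $i$, where $G(s^*)=0$. By (1), the iteration
$$s\leftarrow s-(\mu/L^2)\,G(s) \tag{2}$$
contracts by the factor $\sqrt{1-\kappa^{-2}}\le e^{-1/(2\kappa^2)}$. Hence $s^*$ exists and is unique, and $\|s^*\|\le\sqrt d$.

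An *algorithm* is any measurable randomized procedure that runs in synchronous rounds and sends real vectors along edges. Each player accesses her own cost through *evaluations*. An evaluation returns either $R_i(s)$ at a chosen $s$, or $f_i$ and its gradient at a chosen $(x,s)$. The algorithm is *$\eta$-accurate* if each player's output is within $\eta$ of $s^*$ with probability at least $0.99$. Her reply to such an output is within $(1+L)\eta$ of her equilibrium action.

### 2.3 Adversary Model and Privacy Definition

A coalition $\mathcal A$ is fixed before the execution and is unknown to the algorithm. Its members follow the algorithm. Their *view* consists of their costs, random choices, evaluations, and all messages that they send or receive. Let $\mathfrak G(\mathcal A^c)$ be the graph induced on the other players.

**Definition 1 (Leakage).** Consider pairs of games in a given class that have the same $s^*$ and the same costs and action sets on $\mathcal A$. The *leakage* to $\mathcal A$ is the supremum, over these pairs, of the total variation distance between the two views.

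Permuting the honest players preserves $s^*$, so all permutations are among the changes covered.

### 2.4 Privacy Breach in Iteration (2)

Run (2) from $0$ with perfectly secure summation. Fix a small $y\ne0$ and $\theta\in[\frac12,2]$. Take a quadratic market in which, near the origin, the $t<N$ members of $\mathcal A$ reply $2y-s$ and all others reply $(1+\theta)y-\theta s$. Then $s^*=y$ for every $\theta$, whereas
$$G(0)=-\big[2t/N+(1-t/N)(1+\theta)\big]\,y .$$
The first iterate and the limit reveal $\theta$ and $y$, and hence every rival's cost up to a constant. The leakage is $1$, although permutations are perfectly hidden.

## 3. Our Algorithm and Its Properties

A random leader coordinates the computation. In each stage she aims to announce a point with law $\mathcal N(s^*,\sigma^2I)$, where $\sigma$ halves from stage to stage. She proposes a point using a small secret sample of players, and corrects its law by rejection sampling. She enlarges the sample only when the decision to accept is too close to call. Large samples, which are likely to meet the coalition, are therefore rare.

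For $1\le t\le N$ and $0<\eta\le\frac12$, set
$$\alpha=t/N,\qquad\Lambda=\lceil\ln(1/\alpha)\rceil+2,\qquad m=\lceil\log_2(\kappa\sqrt d/\eta)\rceil,\qquad\tau=\lceil\kappa^2\Lambda\rceil,$$
$$\rho_k=2^{-k}\sqrt d,\qquad\sigma_k=\frac{\rho_k}{5\sqrt{d\Lambda}},\qquad n_j=4^j\lceil160^2\kappa^2d\Lambda^3\rceil .$$
Let $J$ be the least $j\ge0$ with $\alpha n_j\ge1$. Announcements are flooded through the network. All other messages use the private links of Section 4.1.

---

**Algorithm 1: Nash computation by secret polling**

**Initialize:** Player 1 draws and announces a uniformly random leader. Set $q^0=0$.

For $k=0,\dots,m-1$:

1. Every player sends $R_i(q^k)$ to the leader.
2. The leader secretly draws independent uniform players $i_1,\dots,i_{n_J}$. For $0\le j\le J$, let $\hat s_j$ be the result of $\tau$ steps of (2), started at $q^k$, with $G$ replaced by
$$\hat G_j(s)=G(q^k)+\frac1{n_j}\sum_{l\le n_j}\big[G_{i_l}(s)-G_{i_l}(q^k)\big].$$
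She computes $\hat s_j$ only when step 3 first needs it, by *polling* $i_1,\dots,i_{n_j}$ for their replies.
3. She makes up to $4\Lambda$ independent trials. In a trial she draws $z\sim\mathcal N(\hat s_0,\sigma_k^2I)$ and an independent exponential variable $X$ of mean $1$, and defines
$$W(s)=\frac{\|z-\hat s_0\|^2-\|z-s\|^2}{2\sigma_k^2}+X-1 .$$
She examines levels $j=0,1,\dots$ until $|W(\hat s_j)|>2^{-j}$ or $j=J$. She accepts $z$ if $W(\hat s_j)\ge0$ at that level.
4. She announces the first accepted point as $q^{k+1}$, or announces $q^{k+1}=q^k$ if there is none.

**Finish:** Every player sends $R_i(q^m)$ to the leader, who announces whether $\|G(q^m)\|\le\mu\eta$. If so, all players output $q^m$. Otherwise they openly run $\lceil2\kappa^2m\rceil$ steps of (2) from $0$ and output the result.

---

Each stage reserves $(J+1)\tau$ polling slots. In every slot the leader exchanges a message with every player, and uses a blank for those who are not being polled. The traffic pattern is thus independent of the game and the sample.

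**Theorem 1.** *Consider games that satisfy (1). Let $|\mathcal A|\le t$, and let $\mathfrak G(\mathcal A^c)$ be connected.*

*(a) The output of Algorithm 1 is always within $\eta$ of $s^*$. Each player makes at most $C\kappa^2\Lambda^2m$ evaluations. The leakage to $\mathcal A$ is at most*
$$C\kappa\,m\,\Lambda^{5/2}\sqrt{td/N}. \tag{3}$$

*(b) Fix a public $H\ge\mu$, and restrict to games for which some matrix $A$ satisfies*
$$\|G(s)-A(s-s^*)\|\le H\|s-s^*\|^2\quad\text{for all }s. \tag{4}$$
*Take $\eta=\alpha\mu/(100Hd^{3/2})$. Then Algorithm 1 can be continued forever so that $k$ further stages, each with $d+1$ evaluations per player, give error at most $2^{-k}\eta$. The leakage of the entire infinite execution obeys (3).*

The converse holds on every network. It allows a trusted mediator with a private link to each player.

**Theorem 2.** *There are positive absolute constants $C_1,c_1,C_2,c_2$ with the following property. Suppose that an algorithm is $\frac1{100}$-accurate on regular Cournot markets and that each player makes at most $K\ge1$ evaluations. Let $\delta$ be its largest leakage on this class to a coalition of at most $t$ players.*

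*(a) If $C_1\Lambda^6\le t\le c_1N$ and $d\ge C_1\ln(NK)$, then*
$$\delta\ge c_1\min\Big\{1,\ \Lambda^{-5/2}\sqrt{\frac{td}{N\ln(NK)}}\Big\}.$$

*(b) For every $1\le t\le N$, if $N\ge C_2$ and $td\ge C_2N\Lambda^6\ln(NK)$, then $\delta\ge c_2$.*

If $\mathfrak G$ is $(t+1)$-vertex-connected, the two theorems concern the same coalitions. Part (b) shows that, for large $N$, leakage below $c_2$ requires $NK\ge\exp(c\,td/(N\Lambda^6))$.

**Comparison with perturbation methods.** Gade et al. (2019) require $\mathfrak G(\mathcal A^c)$ to be connected and non-bipartite. Their algorithm is lighter than ours and assumes strict monotonicity of the game in place of (1). Lin et al. (2024) give a statistical guarantee for correlated perturbations in online games. Definition 1 goes further by allowing all honest costs to change at once, subject only to keeping $s^*$. Secure aggregation, used for example by Ahluwalia et al. (2026), reveals intermediate aggregates of the kind exploited in Section 2.4.

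**Comparison with differential privacy.** Kearns et al. (2014) and Cummings et al. (2015) exploit the small influence of each player in a large game. Wang and Nedić (2024) study exact convergence with differential privacy. These guarantees concern a change in one player's cost. They do not conceal features shared by the population, such as $\theta$ in Section 2.4.

**Comparison with cryptographic methods.** Definition 1 follows the notion of private approximation of Feigenbaum et al. (2006). Aggarwal, Mishra and Pinkas (2004) compute a median by a search whose steps can be simulated from its answer, which is the closest precedent for our goal. General secure computation (Ben-Or et al., 1988) applies when costs have short descriptions that can be secret-shared, and Theorem 2 does not restrict that setting. When players evaluate their own costs, encrypting messages does not evade Theorem 2, since our distinguishing test reads only the coalition's evaluation points and outputs.

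**Comparison with private optimization and sampling.** Tang et al. (2020) and Xu et al. (2021) study the opposite problem of hiding the minimizer from an observer of the queries. Our estimate $\hat G_j$ is a standard variance reduction (Johnson and Zhang, 2013). Deciding acceptance from growing samples follows Devroye (1986), Korattikara et al. (2014) and Bardenet et al. (2014). Our lower bound borrows from Lepski et al. (1999) and Nacu and Peres (2005) the idea that a statistic of few samples cannot follow a kink.

## 4. Proof of Theorem 1

### 4.1 Building Private Links

We use a classical masked sum (see Abbe et al., 2012). Encode points of $\mathbb R^d$ and the blank injectively in the group $(\mathbb R/\mathbb Z)^d$. To transmit $u$, the sender sets $a_i=u$, the receiver draws her $a_i$ uniformly, and all others set $a_i=0$. Every player $i$ sends a fresh uniform mask $r_{ij}$ to each neighbor $j$ and announces
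$$a_i+\sum_j(r_{ji}-r_{ij}).$$
The announcements sum to $\sum_ia_i$, so the receiver recovers $u$.

Condition on the masks of the edges that touch $\mathcal A$. The masks on a spanning tree of $\mathfrak G(\mathcal A^c)$ make the honest announcements uniform subject to their sum. The coalition's observations can therefore be generated from its own data and $\sum_{i\notin\mathcal A}a_i$. This sum is uniform if the receiver is honest, and is $u$ or $0$ otherwise. Hence we may treat every link as perfectly private.

### 4.2 Analyzing One Stage

If $\alpha n_0\ge1$, then (3) exceeds $1$ for a suitable $C$. For the leakage bound we therefore assume $\alpha n_0<1$. Then
$$J+1\le\Lambda,\qquad n_J<4/\alpha\le e^\Lambda,\qquad 2^{-J}\le\sqrt{\alpha n_0}<2^{1-J}. \tag{5}$$

**Lemma 1.** *Condition on a history with $\|q^k-s^*\|\le\rho_k$. Stage $k$ can be coupled with $Z\sim\mathcal N(s^*,\sigma_k^2I)$ so that, except with probability $C\Lambda\sqrt{\alpha n_0}$, no member of $\mathcal A$ is polled and $q^{k+1}=Z$.*

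*Proof.* Drop the index $k$. Regard all the $\hat s_j$ and all $4\Lambda$ trials as defined, whether or not they are used.

*The estimates.* The vector $\hat G_j(s^*)$ is an average of $n_j$ independent vectors with mean $G(s^*)=0$ and norm at most $2L\rho$. An average of $n$ independent centered vectors of norm at most $b$ has norm above $b\sqrt{2\Lambda/n}$ with probability at most $2e^{-\Lambda}$ (Pinelis, 1994). Since $\hat G_j$ satisfies (1), its zero is within $2\sqrt2\,\kappa\rho\sqrt{\Lambda/n_j}$ of $s^*$ outside this event.

That zero is within $\|G(q)\|/\mu\le\kappa\rho$ of $q$. By (5), the $\tau$ iterations leave a further error of at most $\kappa\rho e^{-\Lambda/2}\le\kappa\rho/\sqrt{n_j}$. Put $u_j=(\hat s_j-s^*)/\sigma$. Except with probability $2\Lambda e^{-\Lambda}$,
$$\|u_j\|\le20\kappa\Lambda\sqrt{d/n_j}\le\frac{2^{-j}}{8\sqrt\Lambda}\qquad(0\le j\le J). \tag{6}$$

In a trial, write $z=\hat s_0+\sigma\xi$, where $\xi$ is standard Gaussian and independent of the sample. Then
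$$W(\hat s_j)-W(s^*)=\langle\xi+u_0,u_j\rangle-\tfrac12\|u_j\|^2 .$$
We have $|\langle\xi,u_j\rangle|\le\sqrt{2\Lambda}\,\|u_j\|$ except with probability $2e^{-\Lambda}$. So, outside an event of probability $C\Lambda^2e^{-\Lambda}$, both (6) and
$$|W(\hat s_j)-W(s^*)|\le2^{-j} \tag{7}$$
hold for all trials and levels.

*The polls.* Under (7), a trial reaches level $j\ge1$ only if $|W(s^*)|\le2^{2-j}$. The density of $X$ is at most $1$, so this event has probability at most $2^{3-j}$ conditional on the sample and on $\xi$. The first $n_j$ sampled players meet $\mathcal A$ with probability at most $\alpha n_j$.

By (5), the probability that (7) holds and a given trial either reaches level $J$ or polls a member of $\mathcal A$ is at most
$$2^{3-J}+\sum_{j<J}2^{3-j}\alpha n_04^j\le24\sqrt{\alpha n_0}. \tag{8}$$
Under (7), a trial that stops before level $J$ accepts exactly when $W(s^*)\ge0$.

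*The accepted point.* Fix a sample satisfying (6), and consider the rule that accepts when $W(s^*)\ge0$. Let $p_0$ and $p_*$ be the Gaussian densities with covariance $\sigma^2I$ and centers $\hat s_0$ and $s^*$. This rule accepts $z$ with probability $\min\{1,p_*(z)/(e\,p_0(z))\}$.

The accepted point therefore has density proportional to $\min\{e\,p_0,p_*\}$. Its total variation distance from $p_*$ is at most
$$\mathbb P_{z\sim p_*}\big(p_*(z)>e\,p_0(z)\big)=\mathbb P\big(\langle\xi,u_0\rangle+\tfrac12\|u_0\|^2>1\big)\le e^{-\Lambda}.$$
Each trial succeeds with probability at least $(1-e^{-\Lambda})/e\ge\frac14$. All trials fail with probability at most $e^{-\Lambda}$.

Sum (8) over the $4\Lambda$ trials and add the other errors. Since $e^{-\Lambda}\le\alpha$, the lemma follows. ∎

### 4.3 Proving Accuracy and Privacy

If the final check succeeds, (1) gives $\|q^m-s^*\|\le\eta$. Otherwise the open iteration has error at most $e^{-m}\sqrt d\le\eta$. Each player makes at most
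$$m+1+m(J+1)\tau+\lceil2\kappa^2m\rceil\le C\kappa^2\Lambda^2m$$
evaluations.

Define an *ideal run* as follows. The leader is uniform on $\mathcal A^c$, the points $q^{k+1}\sim\mathcal N(s^*,\sigma_k^2I)$ are independent, no member of $\mathcal A$ is polled, and the final check succeeds. By Section 4.1, the law of the coalition's view in this run depends only on its own data and $s^*$.

Gaussian concentration gives $\mathbb P(\|\xi\|>\sqrt d+\sqrt{2\Lambda})\le e^{-\Lambda}$. So each ideal point satisfies $\|q^{k+1}-s^*\|\le\rho_{k+1}$ except with probability $\alpha$. The real leader belongs to $\mathcal A$ with probability at most $\alpha$. The real final check succeeds whenever $\|q^m-s^*\|\le\rho_m$, because $\rho_m\le\eta/\kappa$.

Applying Lemma 1 stage by stage, we couple the real and ideal views except with probability $Cm\Lambda\sqrt{\alpha n_0}$. Two games compared in Definition 1 have the same ideal view. The triangle inequality gives (3).

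### 4.4 Proving Exact Convergence

Let $q$ be the output of Algorithm 1, and put $\rho=\eta$. In each further stage, all players send the leader their replies at $q$ and at $q+\rho\mathbf e_l$ for $l=1,\dots,d$. She forms the matrix $\hat A$ with columns $(G(q+\rho\mathbf e_l)-G(q))/\rho$ and computes $\hat s=q-\hat A^{-1}G(q)$. She announces a new $q$, uniform in the ball of radius $\rho/4$ around $\hat s$. Then $\rho$ is halved.

Suppose that $\|q-s^*\|\le\rho$. By (4), $A$ is the derivative of $G$ at $s^*$, so (1) gives $\|A^{-1}\|\le1/\mu$. Also by (4), $\|\hat A-A\|\le5H\sqrt d\,\rho\le\mu/2$. Therefore
$$\|\hat s-s^*\|\le\frac2\mu\|\hat A(q-s^*)-G(q)\|\le\frac{12H\sqrt d\,\rho^2}{\mu}\le\frac\rho4 .$$
The new point is within $\rho/2$ of $s^*$, which proves the convergence claim by induction.

In the ideal run, center the ball at $s^*$ instead. Uniform laws on two balls of radius $r$ with centers $b$ apart differ by at most $db/r$ in total variation. A stage thus adds at most $48Hd^{3/2}\rho/\mu$ to the coupling error. The sum over all stages is at most $\alpha$. ∎

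## 5. Proof of Theorem 2

We hide one random sign in each of about half of the costs, where it can be read only near the equilibrium. Privacy forces the coalition's first evaluation in that region to track the equilibrium closely. Yet this evaluation occurs when only about $N/t$ signs have been read.

### 5.1 Constructing the Games

Let $h=1/128$. Draw $p$ uniformly from the sphere of radius $8h$ about the origin, and draw a uniform unit vector $v$ orthogonal to $p$. Let $B$ be the closed ball of radius $3h$ around $p$.

Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and put
$$\psi(s)=\gamma\,\chi(\|s-p\|/h)\,\langle v,s-p\rangle .$$
Its Hessian has norm at most $C\gamma/h$ in every dimension. Fix an absolute constant $0<\gamma\le h/2$ that makes this at most $\frac12$.

Let $M=\lfloor N/2\rfloor$ and $\beta=M/N\in[\frac13,\frac12]$. Designate $M$ players as *carriers* and $M$ others as *movers*. Given $|w|\le3h/4$, $\theta\in\{0,1\}$ and $\omega\in\{-1,0,1\}^M$, set $y=p+wv$ and
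$$\Psi_i(s)=\begin{cases}\frac12\|s\|^2-\omega_i\psi(s)&\text{for a carrier},\\[2pt] \frac12\|s\|^2-\frac2\beta y^\top s+\frac\theta2\langle v,s-y\rangle_+^2&\text{for a mover},\\[2pt] \frac12\|s\|^2&\text{for the remaining player, if any}.\end{cases}$$

Define $g_i(x)=\sup_s\{-s^\top x-\Psi_i(s)\}$. Each $\Psi_i$ is $\frac12$-strongly convex with a $2$-Lipschitz gradient. By convex duality the market is regular, and $R_i(s)=-\nabla\Psi_i(s)$ whenever this vector lies in the cube. This is so within distance $2h$ of $p$, where
$$G(s)=2(s-y)+\beta\theta\langle v,s-y\rangle_+v-\beta\gamma\bar\omega v,\qquad\bar\omega=\frac1M\sum_i\omega_i .$$
Consequently,
$$s^*=p+\big(w+\zeta_\theta(\bar\omega)\big)v,\qquad \zeta_\theta(x)=\begin{cases}\beta\gamma x/2,&x\le0,\\ \beta\gamma x/(2+\beta\theta),&x>0.\end{cases} \tag{9}$$
Note that $|\zeta_\theta(x)|\le h|x|/8$. The two functions agree for $x\le0$, while $\zeta_0(x)-\zeta_1(x)\ge\gamma x/42$ for $x>0$.

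With $\omega=0$ and $\theta=0$, the game depends on $y$ alone and has equilibrium aggregate $y$. Call it the *reference game* at $y$. We use it for all $y=p+zv$ with $|z|\le h$.

The *location* of a carrier's evaluation is $s$ for a reply at $s$, and $-x$ for a cost evaluation at $(x,s)$. **An evaluation located outside $B$ does not depend on $\omega_i$.** Indeed, $g_i(x)=\frac12\|x\|^2$ outside $-B$. For $s\notin B$, the projection of $-s$ onto the cube also lies outside $-B$, since $-B$ is interior to the cube. This projection therefore satisfies the optimality condition for the reply, whatever $\omega_i$ is.

We count each output as one last reply evaluation at the output point. We order evaluations by round, then by player, then by local order.

### 5.2 Defining the Test

Let $\mathcal A$ be a uniformly random set of $t$ carriers. Set $T=1$ if the coalition makes an evaluation located in $B$ and the first such location $q$ satisfies $\langle q-p,v\rangle>0$. Otherwise set $T=0$.

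For $|z|\le h$, let $\phi(z)$ be the probability that $T=1$ in the reference game at $p+zv$, averaged over $p,v,\mathcal A$. Put
$$\lambda=\sqrt{\frac{2\ln(400NK)}{d-1}},\qquad D=9h\lambda .$$
The hypotheses of either part of the theorem give $D\le h/2$.

**Lemma 2.** *We have $\phi\ge0.98$ on $[D,h]$ and $\phi\le0.01$ on $[-h,-D]$.*

*Proof.* Fix $z$ and condition on $s=p+zv$. By rotation invariance,
$$v=\frac{z}{\|s\|^2}\,s+\frac{8h}{\|s\|}\,v',$$
where $v'$ is a uniform unit vector in $s^\perp$. The reference game depends only on $s$, so its execution is independent of $v'$.

For a fixed vector $a$, the spherical cap bound (Ball, 1997) gives
$$\mathbb P\big(|\langle a,v'\rangle|>\lambda\|a\|\big)\le2e^{-(d-1)\lambda^2/2}.$$
The coalition has at most $2NK$ locations. Those in $B$ are within $4h$ of $s$, and $\|s\|\ge8h$. So, for $|z|\ge D$, with probability at least $0.99$ they all satisfy
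$$|\langle q-s,v\rangle|\le|z|/2+4h\lambda<|z|.$$
For each of them, $\langle q-p,v\rangle=z+\langle q-s,v\rangle$ then has the sign of $z$. By accuracy, an output lies in $B$ with probability at least $0.99$. ∎

Now set $\omega_i=0$ on $\mathcal A$, and give the other carriers independent signs $\pm1$ of mean $\nu$. The coalition has the same costs as in a reference game, and $\bar\omega$ is independent of $(p,v,\mathcal A)$. Definition 1 and (9) yield
$$\big|\mathbb P(T=1\mid\bar\omega)-\phi(w+\zeta_\theta(\bar\omega))\big|\le\delta. \tag{10}$$
This is our only use of privacy.

### 5.3 Showing That the Test Reads Few Signs

Consider an *auxiliary run* in which all carriers, including those in $\mathcal A$, have independent signs of mean $\nu$. Using the same random choices, it agrees with the actual run up to and including the location of the coalition's first evaluation in $B$. Hence it produces the same $T$. The auxiliary run is independent of $\mathcal A$.

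Rank the carriers by their first evaluation in $B$ in the auxiliary run. Place those with no such evaluation last, in order of index. A carrier's sign has no effect until she first evaluates in $B$. We may therefore draw independent signs $\epsilon_1,\dots,\epsilon_M$ of mean $\nu$ and assign $\epsilon_l$ to the carrier of rank $l$.

Given the other randomness, the identity of that carrier and her first location in $B$, if there is one, depend only on $\epsilon_1,\dots,\epsilon_{l-1}$.

**Lemma 3.** *Let $F:\{\pm1\}^n\to[-1,1]$, and let $Q(\nu)$ be its mean under independent signs of mean $\nu$. Put $\nu_0=\Lambda^{-2}n^{-1/2}$. If $|Q|\le b$ on $[-n^{-1/2},-\nu_0]$, then $|Q(\nu_0)|\le C(b+e^{-\Lambda})$.*

*Proof.* Write $Q(\nu)=\mathbb E\big[F(\epsilon)\prod_l(1+\nu\epsilon_l)\big]$, with the expectation over unbiased signs. The monomials in the signs are orthonormal. By Cauchy–Schwarz, the coefficient of $\nu^j$ is at most $\binom nj^{1/2}$ in absolute value.

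The coefficient of $x^j$ in $Q(x/\sqrt n)$ is thus at most $(j!)^{-1/2}$ in absolute value. Since $\sum_je^j(j!)^{-1/2}<\infty$, truncating at degree $\Lambda$ changes this function by at most $Ce^{-\Lambda}$ on $[-1,1]$.

By the extremal property of Chebyshev polynomials, a polynomial $P$ of degree at most $k$ satisfies
$$|P(1+u)|\le e^{k\sqrt{2u}}\max_{[-1,1]}|P|\qquad(u\ge0).$$
Apply this to the truncation, after mapping $[-1,-\Lambda^{-2}]$ increasingly and affinely onto $[-1,1]$. The point $\Lambda^{-2}$ maps to $1+u$ with $u\le8\Lambda^{-2}$. The growth factor is at most $e^4$. ∎

### 5.4 Proving the Rate

Take $n=\lceil\Lambda/\alpha\rceil$, so that $\nu_0\ge\Lambda^{-5/2}\sqrt{\alpha/2}$. The assumptions of (a) ensure $n\le M$ and $t\le M/2$.

By Hoeffding's inequality, the average of the $M-t$ honest carriers' signs is within $\nu_0/2$ of $\nu$, except with probability
$$2e^{-(M-t)\nu_0^2/8}\le2e^{-ct/\Lambda^5}\le\alpha. \tag{11}$$

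The first $n$ ranked carriers miss $\mathcal A$ with probability at most $(1-n/M)^t\le\alpha$. Replace $T$ by $0$ on that event. The modified test depends on the signs only through $\epsilon_1,\dots,\epsilon_n$. Define
$$\Delta_w(\nu)=\mathbb E_\nu\big[\phi(w+\zeta_0(\bar\omega))-\phi(w+\zeta_1(\bar\omega))\big].$$
Subtract the means of the modified tests for $\theta=0$ and $\theta=1$. By (10), the result is a function $Q$ of the form in Lemma 3 that is within $2\delta+2\alpha$ of $\Delta_w$.

For $\nu\le-\nu_0$, (11) shows that $\bar\omega\le0$ except with probability $\alpha$. Since $\zeta_0=\zeta_1$ there, $|\Delta_w(\nu)|\le\alpha$. Lemma 3 carries this bound across the kink:
$$|\Delta_w(\nu_0)|\le C(\delta+\alpha)\qquad\text{for all }|w|\le3h/4. \tag{12}$$

We integrate over $w$ from $w_1=-D-h\nu_0/4$ to $w_2=D$. For fixed $\bar\omega$, writing $\zeta_\theta=\zeta_\theta(\bar\omega)$,
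$$\int_{w_1}^{w_2}\big[\phi(w+\zeta_0)-\phi(w+\zeta_1)\big]\,dw=\int_{\zeta_1}^{\zeta_0}\big[\phi(w_2+u)-\phi(w_1+u)\big]\,du. \tag{13}$$
At $\nu=\nu_0$, (11) gives $\bar\omega\in[\nu_0/4,2\nu_0]$ except with probability $\alpha$. On that event $0\le\zeta_1\le\zeta_0\le h\nu_0/4$. By Lemma 2, the integrand on the right of (13) is then at least $0.97$, on an interval of length at least $\gamma\nu_0/168$. Off that event, (13) is at least $-1$.

Taking expectations and using (12),
$$c\nu_0-\alpha\le C(\delta+\alpha)(D+\nu_0).$$
We have $D+\nu_0\le1$, and $\alpha/\nu_0\to0$ as $\alpha\to0$. For small enough $c_1$, both terms in $\alpha$ can therefore be absorbed. This leaves $\delta\ge c\min\{1,\nu_0/D\}$, which proves (a).

### 5.5 Proving the Threshold

We first show that a single player suffices when $N$ is large and $d\ge CN\ln(NK)$. Use the construction with a coalition of size one and $w=\theta=\nu=0$.

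For large $C$, the product $D\sqrt N$ is as small as we wish. The central limit theorem then gives $|\zeta_0(\bar\omega)|\ge D$ with probability at least $0.99$. By Lemma 2 and (10),
$$\mathbb P\big(T\ne\mathbf 1\{\bar\omega>0\}\big)\le0.03+\delta. \tag{14}$$

The rank $l$ of the curious player is uniform and independent of the auxiliary run. Condition on a value $l\le M/2$. Write $M\bar\omega=U+V$, where $U$ sums the first $\lfloor M/2\rfloor$ ranked signs with $\epsilon_l$ omitted, and $V$ sums the remaining ones.

The variable $V$ is symmetric and independent of $(T,U)$. So $T$ errs with probability at least $\frac12\mathbb P(|V|>|U|)$, which tends to $\frac14$ as $N\to\infty$. The left side of (14) is thus at least $\frac18-o(1)$. Hence $\delta\ge0.05$ for large $N$.

Now assume the hypotheses of (b), with $C_2$ large. There are three cases.

- If $t<C_1\Lambda^6$, then $d\ge(C_2/C_1)N\ln(NK)$, and the single-player bound applies.
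- If $C_1\Lambda^6\le t\le c_1N$, part (a) gives $\delta\ge c_1$.
- If $t>c_1N$, apply (a) with coalition size $\lfloor c_1N\rfloor$. The corresponding $\Lambda$ is bounded, and $d\ge C_2\ln(NK)$, so $\delta$ is again at least an absolute constant. ∎

## 6. Conclusions

A large population makes it inexpensive to reveal almost nothing beyond the equilibrium. For well-conditioned games accessed through polynomially many evaluations, the required number of players is the coalition size times the action dimension, up to logarithmic factors. When both of these are at least polylogarithmic in $N$, the optimal leakage above the threshold is $\sqrt{td/N}$, again up to logarithmic factors.

The guarantee is for coalitions fixed in advance, and we have not optimized constants or message counts. The optimal leakage for very small coalitions remains open. So does the optimal leakage for uniformly smooth replies, since our lower bound on the rate uses a kink.
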